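\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\tr}{\mathrel{\triangleright}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\ob}{\op{ob}}
\newcommand{\has}{\op{has}}
\newcommand{\recv}{\op{recv}}
\newcommand{\nil}{\op{nil}}
\newcommand{\rev}{\op{rev}}
\newcommand{\pth}{\op{path}}
\newcommand{\eq}{\op{eq}}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\AXS}{\mathrm{AX}^{\mathrm{sub}}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\ssub}{s^{\mathrm{sub}}}

\title{The Size of Proofs about Deductive Algorithmic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
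\maketitle

\begin{abstract}
Pucella's logic of deductive algorithmic knowledge is axiomatized by turning each deduction rule of an agent into an axiom scheme. We determine how large proofs in these axiomatizations must be, for a single agent whose deductive system is tractable (it is finite, and deductions can be found in polynomial time). Propositional tautologies count as axioms, and repeated subformulas and subterms are counted once. Proofs have polynomial size exactly when the deductive system satisfies a weak form of locality. For an adversary that computes exclusive or, theorems of length $n$ need proofs of size $2^{\Theta(n/\log n)}$ in the worst case, the most that any tractable system can require. A lower bound of $2^{n^{\Omega(1)}}$ holds for every deductive system describing this adversary. A rule of substitution for terms makes the proofs for our exclusive-or system polynomial, but for another tractable system the worst case is $2^{\Theta(n/\log n)}$ even with that rule. New deduction rules and substitution together always suffice: every tractable system has a finite conservative extension in which, with substitution, all the original theorems have proofs of polynomial size.
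\end{abstract}

\section{Introduction}

An agent can act only on knowledge that he is able to compute. \citet{pucella} models such knowledge by giving the agent a deductive system: the agent explicitly knows a fact $t$, written $Xt$, if he can derive $t$ from his observations. The motivating example is the adversary of \citet{dy}, whose rules say which messages can be extracted from intercepted traffic.

What distinguishes this approach from one based on arbitrary knowledge algorithms is that a proof system comes with it. Each deduction rule $t_1,\dots,t_k\tr t$ becomes an axiom scheme $(Xt_1\land\dots\land Xt_k)\rimp Xt$. Pucella shows that these schemes, added to a fixed base, are sound and complete for agents who have at least the given rules, and he proposes this as a way to obtain proof systems for applications. Completeness, however, says nothing about the size of proofs. If the agent can make his deductions quickly, can we give short proofs of what he knows?

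In this paper, we show that in general we cannot, and we identify an addition to the method that makes it possible. Call a deductive system \emph{tractable} if it is finite and deductions can be found in polynomial time. The theorems of the corresponding single-agent logic form a set in coNP. Since Pucella takes every propositional tautology as an axiom, complexity theory gives no reason to expect long proofs. Our lower bounds are unconditional and hold even though tautologies are free. Our upper bounds treat tautologies in the same way, and count repeated subformulas and subterms once. Section~\ref{s:defs} gives the definitions.

In Section~\ref{s:local}, we show that for a tractable system every theorem of length $n$ has a proof of size $2^{O(n/\log n)}$, and we characterize the tractable systems for which a polynomial suffices. The condition is a weak form of the \emph{locality} of \citet{mcallester}, which Pucella uses as a sufficient condition for efficient deduction. For short proofs, something like locality is necessary.

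In Section~\ref{s:xor}, we consider an adversary who can compute the exclusive or of messages, a standard capability in protocol analysis \citep{ckrt,cs}. His deductive system is tractable, yet some theorems need proofs of size $2^{\Omega(n/\log n)}$. A better choice of rules does not solve the problem: every deductive system describing this adversary, with any auxiliary symbols, needs proofs of size $2^{n^{\Omega(1)}}$.

In Section~\ref{s:sub}, we strengthen the logic instead, allowing a lemma to be proved with variables and then instantiated. This makes all proofs for our exclusive-or system polynomial. Our strongest lower bound shows that it is not enough in general: for a tractable system that builds a list and reverses it, the worst case is still $2^{\Theta(n/\log n)}$. Thus each of the two remedies can fail. We then show that together they work for every tractable system.

We know of no earlier study of proof size in this logic, but several of our arguments have precedents. \citet{hrubes} obtained lower bounds for modal proof systems by extracting monotone circuits from the modal axioms in a proof. \citet{acy} used monotone circuits to limit the power of Datalog, and \citet{gk}, following \citet{bknw}, used them to limit unit propagation for parity constraints. Our bound for arbitrary descriptions of exclusive or applies this idea, together with a circuit lower bound of \citet{gkrs}. The two tight lower bounds are proved directly. \citet{jerabek} showed that substitution of formulas can shorten modal proofs exponentially. Our substitution rule acts on terms, and is closer to the universal cuts of first-order logic, for which \citet{eh} proved lower bounds using incompressible languages. We use a semantic argument instead. Proofs are given in the appendices.

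\section{Deductive Systems and Their Axiomatizations}\label{s:defs}

We review the single-agent framework of \citet{pucella}. Let $\Sigma$ be a finite signature with at least one constant and one symbol of positive arity. \emph{Terms} are built from variables, the symbols of $\Sigma$, and finitely many constructors that mirror the syntax of the logic. Of these constructors we need to mention only the unary $\ob$, which marks observations. A term without variables is \emph{ground}. We write $|t|$ for the number of symbols in $t$, and $|\Gamma|$ for the total number of symbols in a finite set $\Gamma$ of terms.

A \emph{deductive system} $D$ is a set of rules $t_1,\dots,t_k\tr t$, where $k\ge0$. A \emph{deduction} of $t$ from a set $\Delta$ of ground terms is a sequence of ground terms ending in $t$, each of which is in $\Delta$ or follows from earlier ones by an instance of a rule. We write $\Delta\vdash_D t$ if there is one. We call $D$ \emph{tractable} if it is finite and some polynomial-time algorithm, given a finite $\Delta$ and $t$, returns a deduction or correctly reports that there is none.

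The \emph{primitive propositions} are the ground terms over $\Sigma$. The \emph{atoms} of the logic are $p$ and $\Ob(p)$, for primitive propositions $p$, and $Xt$, for ground terms $t$.\footnote{Pucella writes $X\phi$ and translates between formulas and terms, leaving terms with no logical structure unchanged. We write the term directly, so that $X\Ob(p)$ is $X\ob(p)$. The constants $\op{true}$ and $\op{false}$ are treated like any other term.} Formulas are built from atoms using $\neg$, $\land$, and the implicit knowledge operator $K$. The \emph{length} $|\phi|$ is the number of symbols in $\phi$.

A \emph{structure} consists of a set of states, an interpretation of the primitive propositions at each state, and a deductive system $D$. Each state has a finite set $O$ of primitive propositions, its observations. At that state, $\Ob(p)$ holds if $p\in O$; $Xt$ holds if $\{\ob(p)\mid p\in O\}\vdash_D t$; and $K\phi$ holds if $\phi$ holds at all states with observations $O$.

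The proof system $\AX(D)$ consists of the following.
\begin{itemize}
\item All instances of propositional tautologies, and modus ponens.
\item The axioms of S5 for $K$, and necessitation.
\item The axioms $Xt\rimp KXt$ (X1), $\Ob(p)\rimp X\ob(p)$ (X2), and $\Ob(p)\rimp K\Ob(p)$ (X3).
\item The \emph{rule axiom} $(Xt_1\land\dots\land Xt_k)\rimp Xt$ for each ground instance $t_1,\dots,t_k\tr t$ of a rule of $D$.
\end{itemize}
This is the system of \citet[Theorem 4.2]{pucella}. It is sound for all structures whose deductive system includes $D$.

The \emph{size} of a formula or proof is the number of distinct subformulas and subterms in it. Thus a Boolean circuit can be written as a formula of linear size, and a lower bound on size is also a lower bound on the number of symbols. Let $s_D(n)$ be the least $s$ such that every theorem of $\AX(D)$ of length at most $n$ has a proof of size at most $s$.

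A set of ground instances of rules is itself a deductive system. This gives the basic connection between proofs and deductions.

\begin{lemma}\label{l:basic}
Let $H$ be a set of ground instances of rules of $D$.
\begin{enumerate}
\item If $\Delta$ is finite and $\Delta\vdash_H t$, then $(\bigwedge_{u\in\Delta}Xu)\rimp Xt$ is a tautological consequence of the rule axioms for $H$.
\item If $\phi$ has a proof whose rule axioms all come from $H$, then $\phi$ holds at every state of every structure whose deductive system includes $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is an induction on the deduction. The second is the soundness of $\AX(H)$.
\end{proof}

\section{Locality}\label{s:local}

The agent carries out one deduction, from the observations he actually has. A proof must account for every set of observations that the formula leaves possible. Treating these cases one at a time gives a general upper bound.

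\begin{theorem}\label{t:upper}
If $D$ is tractable, then $s_D(n)\le 2^{O(n/\log n)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:local}.\end{proof}

To do better, the cases must share their intermediate facts. Call $D$ \emph{polynomially local} if there is a polynomial $q$ with the following property. For every finite set $\Gamma$ of ground terms there is a set $U$ of at most $q(|\Gamma|)$ ground terms, closed under subterms, such that whenever $\Delta\cup\{t\}\subseteq\Gamma$ and $\Delta\vdash_D t$, some deduction of $t$ from $\Delta$ lies within $U$. The point is that $U$ does not depend on $\Delta$. This is a quantitative version of locality with respect to a closure operator \citep{ijs}.

\begin{example}
A system is \emph{local} if, whenever $\Delta\vdash_D t$, there is a deduction in which every proper subterm is a proper subterm of a member of $\Delta\cup\{t\}$ or occurs in a rule. A finite local system, such as Pucella's Dolev-Yao system, is polynomially local. Indeed, let $S$ consist of the subterms of $\Gamma$ and the ground subterms of the rules, and let $U$ consist of the terms all of whose arguments are in $S$.
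\end{example}

\begin{theorem}\label{t:char}
If $D$ is finite and polynomially local, then $s_D$ is bounded by a polynomial. Conversely, if $D$ is tractable and $s_D$ is bounded by a polynomial, then $D$ is polynomially local.
\end{theorem}
\begin{proof}See Appendix~\ref{a:local}.\end{proof}

\section{Exclusive Or}\label{s:xor}

We now show that a familiar adversary attains the bound of Theorem~\ref{t:upper}.

\begin{example}\label{x:xor}
Let $\Sigma$ contain constants $0$ and $\nil$, unary symbols $\op a,\op b,\recv,\has$, and a binary symbol $\oplus$. A \emph{name} is a term obtained from $\nil$ by applying $\op a$ and $\op b$. There are $k$ distinct names of length $O(\log k)$. The system $\XOR$ has the rules
\[\begin{array}{rcl}
\ob(\recv(x))&\tr&\has(x)\\
\has(x),\ \has(y)&\tr&\has(x\oplus y)\\
\has(x),\ \has(x\oplus y)&\tr&\has(y)\\
\has(x\oplus y),\ \has(x\oplus z)&\tr&\has(y\oplus z)\\
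\has(x\oplus x'),\ \has(y\oplus y')&\tr&\has((x\oplus y)\oplus(x'\oplus y')),
\end{array}\]
and a rule ${}\tr\has(l\oplus r)$ for each of the following laws $l=r$:
\[x\oplus y=y\oplus x,\quad (x\oplus y)\oplus z=x\oplus(y\oplus z),\quad x\oplus0=x,\quad x\oplus x=0.\]
\end{example}

Consider the vector space over $\mathbb F_2$ whose basis consists of the terms that are neither $0$ nor headed by $\oplus$. Every term $u$ denotes a vector $[u]$, obtained by reading $\oplus$ as addition and $0$ as zero.

\begin{lemma}\label{l:xor}
We have $\Delta\vdash_{\XOR}t$ if and only if $t\in\Delta$, or $t=\has(u)$ with $[u]$ in the span of $\{[m]\mid \has(m)\in\Delta\text{ or }\ob(\recv(m))\in\Delta\}$. The system $\XOR$ is tractable.
\end{lemma}
\begin{proof}See Appendix~\ref{a:xor}.\end{proof}

Suppose that a secret is split into shares, one for each vertex of a network, and that each edge contributes one of two possible pads to the shares at its ends. An adversary who sees all the shares recovers the secret by adding them. Partway through, however, he holds a sum that reveals the pads chosen on a cut of the network. If all balanced cuts are large, then few choices of pads can share such an intermediate fact. This use of expander graphs goes back to the resolution lower bound of \citet{urquhart}.

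\begin{theorem}\label{t:xor}
$s_{\XOR}(n)=2^{\Theta(n/\log n)}$. The lower bound holds for the number of rule axioms alone, on theorems with no occurrence of $K$ and a single, positive occurrence of $X$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:xor}.\end{proof}

One might blame the particular rules of Example~\ref{x:xor}. After all, local systems with auxiliary symbols can express every polynomial-time property of terms \citep{gm}. Say that a deductive system $D$, over any signature extending that of the example, \emph{implements exclusive or} if for every finite set $P$ of sums of names and every name $c$,
\[\{\ob(\recv(m))\mid m\in P\}\vdash_D\has(c)\quad\text{if and only if}\quad [c]\in\operatorname{span}\{[m]\mid m\in P\}.\]
Such a system may be infinite, and may treat other messages in any way.

\begin{theorem}\label{t:any}
There are a constant $\varepsilon>0$ and formulas $\psi_k$ of unbounded length such that, for all large $k$ and every $D$ that implements exclusive or, $\psi_k$ is a theorem of $\AX(D)$ and each of its proofs contains at least $2^{|\psi_k|^\varepsilon}$ rule axioms.
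\end{theorem}
\begin{proof}See Appendix~\ref{a:xor}.\end{proof}

By Theorem~\ref{t:char}, it follows that no finite system implementing exclusive or is local, or even polynomially local.

\section{Substitution}\label{s:sub}

The long proofs of the last section repeat one argument for many choices of terms. It is natural to want to give that argument only once. Let $\AXS(D)$ be the system obtained from $\AX(D)$ by allowing variables in the terms under $X$, in axioms as well as in other lines, and adding the rule
\begin{quote}
Sub. From $\phi$ infer $\sigma(\phi)$, for any substitution $\sigma$ of terms for variables.
\end{quote}
By induction on proofs, every ground instance of a theorem of $\AXS(D)$ is a theorem of $\AX(D)$. The two systems therefore prove the same ground formulas. Define $\ssub_D(n)$ like $s_D(n)$, for ground theorems, but using proofs in $\AXS(D)$.

\begin{theorem}\label{t:xorsub}
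$\ssub_{\XOR}$ is bounded by a polynomial.
\end{theorem}
\begin{proof}See Appendix~\ref{a:sub}.\end{proof}

A small proof with Sub can thus stand for exponentially many rule axioms, and counting them no longer gives a lower bound. Nevertheless, there are tractable systems for which Sub does not improve the worst case.

\begin{example}\label{x:rev}
An agent observes the edges of a graph, each labeled $\op a$ or $\op b$. He follows a path from $\op{start}$ to $\op{end}$, recording the labels in a list, and then reverses the list. The system $\REV$ has the following rules, for $c\in\{\op a,\op b\}$:
\[\begin{array}{rcll}
&\tr&\pth(\op{start},\nil)&\quad\text{(R1)}\\
\pth(u,x),\ \ob(\op{edge}_c(u,v))&\tr&\pth(v,c(x))&\quad\text{(R2)}\\
\pth(\op{end},x)&\tr&\rev(x,\nil)&\quad\text{(R3)}\\
\rev(c(x),y)&\tr&\rev(x,c(y))&\quad\text{(R4)}\\
\rev(\nil,y)&\tr&\op{done}.&\quad\text{(R5)}
\end{array}\]
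Let $v_0=\op{start}$ and $v_k=\op{end}$, and let $v_1,\dots,v_{k-1}$ be distinct names of length $O(\log k)$. The formula
\[\chi_k\ =\ \Bigl(\bigwedge_{i=1}^k\bigl(\Ob(\op{edge}_{\op a}(v_{i-1},v_i))\lor\Ob(\op{edge}_{\op b}(v_{i-1},v_i))\bigr)\Bigr)\rimp X\op{done}\]
has length $O(k\log k)$. It is a theorem by X2 and Lemma~\ref{l:basic}.
\end{example}

A lemma about the first part of the reversal can leave the unread part of the list as a variable. A lemma about the last part can do the same for the part already written. Intuitively, at the place where the two are joined, the entire list must be spelled out. We show that no use of propositional or modal reasoning avoids this.

\begin{theorem}\label{t:rev}
Let $D$ be $\REV$ or $\REV\cup\XOR$. Then $D$ is tractable, and every proof of $\chi_k$ in $\AXS(D)$ contains at least $2^k$ distinct atoms. Hence $\ssub_D(n)=2^{\Theta(n/\log n)}$.
\end{theorem}
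\begin{proof}See Appendix~\ref{a:sub}.\end{proof}

For the single system $\REV\cup\XOR$, then, neither a change of rules nor substitution gives polynomial proofs. The proof of Theorem~\ref{t:rev} exploits the fact that a formula cannot say which term a variable stands for. We can supply this ability through the deductive system. Let $D^=$ extend $D$ with a new binary symbol $\eq$ and the rules
\begin{gather*}
z\tr\eq(x,x)\qquad \eq(x,y)\tr\eq(y,x)\qquad \eq(x,y),\eq(y,z)\tr\eq(x,z)\\
\eq(x,y),x\tr y\qquad
\eq(x_1,y_1),\dots,\eq(x_r,y_r)\tr\eq(f(x_1,\dots,x_r),f(y_1,\dots,y_r)),
\end{gather*}
the last for every symbol $f\ne\eq$ of arity $r\ge1$. The premise $z$ in the first rule ensures that an agent who could derive nothing still derives nothing.

\begin{theorem}\label{t:repair}
Let $D$ be tractable. For ground terms and formulas that do not contain $\eq$:
\begin{enumerate}
\item $\Delta\vdash_{D^=}t$ if and only if $\Delta\vdash_D t$;
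\item $\AXS(D^=)$ and $\AX(D)$ have the same theorems;
\item every such theorem $\phi$ has a proof in $\AXS(D^=)$ of size polynomial in $|\phi|$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:sub}.\end{proof}

\section{Conclusion}

Reading axioms off the rules of a tractable agent gives polynomial proofs exactly when the rules are polynomially local. Otherwise the proofs can be as large as an exhaustive case analysis, and this happens for a basic cryptographic adversary. The method can be repaired by adding equality rules and substitution, which is as mechanical as the original construction. Theorems~\ref{t:any} and~\ref{t:rev} show that neither addition can be omitted.

Two questions remain. We do not have a characterization, in the style of Theorem~\ref{t:char}, of the systems for which substitution alone is enough. Also, our upper bounds use the fact that there is one agent, through Lemma~\ref{l:s5}. It would be interesting to see what replaces them when agents simulate each other's deductions.

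\appendix

\section{Proofs for Section~\ref{s:local}}\label{a:local}

We use two facts throughout. A tautological consequence of $r$ earlier lines can be derived from them using $O(r)$ subformulas beyond its own. An instance of a fixed valid scheme of S5 can be proved using $O(1)$ subformulas beyond its own.

We first dispose of modal reasoning. Reductions of this kind are known \citep{jerabek}, and we include a proof of the form we need. Write $L$ for $\neg K\neg$.

\begin{lemma}\label{l:s5}
If $\chi$ is valid in S5 when its atoms are read as propositional letters, then it has a proof from tautologies and the S5 axioms and rules whose size is polynomial in the size of $\chi$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_k$ be the atoms of $\chi$, and let $K\psi_1,\dots,K\psi_r$ be its subformulas that begin with $K$. First prove $\beta=\bigwedge_l(K\psi_l\rimp\psi_l)$. For each $i$, define
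\[\alpha_{i,0}=\neg\psi_i,\qquad c_{i,j}=L(\alpha_{i,j-1}\land a_j),\qquad \alpha_{i,j}=\alpha_{i,j-1}\land(a_j\Leftrightarrow c_{i,j}).\]
Each step adds $O(1)$ subformulas. The formula $L\alpha_{i,j-1}\rimp L\alpha_{i,j}$ is an instance of the valid scheme $L\alpha\rimp L(\alpha\land(a\Leftrightarrow L(\alpha\land a)))$. We therefore obtain $\neg K\psi_i\rimp L\alpha_{i,k}$.

Let $\gamma_i$ result from $\beta\land\neg\psi_i$ by replacing each occurrence of an atom $a_j$ outside the scope of $K$ with $c_{i,j}$. Then $\alpha_{i,k}\rimp\gamma_i$ is a tautological consequence of $\beta$, and necessitation gives $K\neg\gamma_i\rimp K\neg\alpha_{i,k}$. For a Boolean combination $\gamma$ of formulas beginning with $K$, both $\gamma\rimp K\gamma$ and $\neg\gamma\rimp K\neg\gamma$ can be proved by induction on $\gamma$, at constant cost per subformula. Applying this to $\gamma_i$ gives $L\alpha_{i,k}\rimp\gamma_i$, and hence $\neg K\psi_i\rimp\gamma_i$.

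We claim that $\chi$ is a tautological consequence of $\beta$ and the formulas $\neg K\psi_i\rimp\gamma_i$. Take a truth assignment satisfying them. Form an S5 model with a world $w_0$ where each $a_j$ has its assigned value and, for each $i$ with $K\psi_i$ assigned false, a world $w_i$ where $a_j$ has the value assigned to $c_{i,j}$. By induction on subformulas, each $K\psi_l$ has its assigned value in this model. If that value is true, then $\beta$ and the $\gamma_i$ make $\psi_l$ true at every world. If it is false, then $\gamma_l$ makes $\psi_l$ false at $w_l$. Since $\chi$ holds at $w_0$, the assignment satisfies $\chi$.
\end{proof}

Let $\Gamma_\phi$ consist of $t$ for each atom $Xt$ of $\phi$, and $\ob(p)$ for each atom $\Ob(p)$ of $\phi$. Then $|\Gamma_\phi|\le|\phi|$. A set $\Delta\subseteq\Gamma$ is \emph{closed} if it contains every $t\in\Gamma$ with $\Delta\vdash_D t$. A ground formula $\theta$ without $K$ \emph{closes} $\Gamma$ if, under every truth assignment satisfying $\theta$, the set $\{t\in\Gamma\mid Xt\text{ is true}\}$ is closed.

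\begin{lemma}\label{l:close}
If $\phi$ is a theorem of $\AX(D)$ and $\theta$ closes $\Gamma_\phi$, then $\phi$ can be derived from $\theta$, without rule axioms, in size polynomial in $|\phi|$ and the size of $\theta$.
\end{lemma}
\begin{proof}
Let $\theta'$ be the conjunction of $\theta$, the axioms X1 for $t\in\Gamma_\phi$, and the axioms X2 and X3 for the atoms $\Ob(p)$ of $\phi$. From $\theta$ we derive $K\theta'$. By Lemma~\ref{l:s5}, it suffices to show that $K\theta'\rimp\phi$ is valid in S5.

If it is not, there is an S5 model with a universal relation in which $\theta'$ holds everywhere and $\phi$ fails somewhere. By X1 and X3, the atoms $Xt$ for $t\in\Gamma_\phi$ and the atoms $\Ob(p)$ of $\phi$ have the same values at all worlds. Let $\Delta$ and $O$ be the sets of those $t$ and $p$ for which they are true. Then $\Delta$ is closed, and by X2 it contains $\ob(p)$ for all $p\in O$.

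Give every world the observations $O$, and use the deductive system $D\cup\{{}\tr t\mid t\in\Delta\}$. In this structure, for $t\in\Gamma_\phi$, the atom $Xt$ holds exactly when $\Delta\vdash_D t$, that is, when $t\in\Delta$. So all atoms of $\phi$ keep their values, and $\phi$ fails at some state. This contradicts soundness.
\end{proof}

The argument shows that $\phi$ is unprovable exactly when it fails in a structure given in this way by a closed $\Delta$. At most $|\phi|$ worlds are needed, as usual for S5. This justifies our remark that the theorems are in coNP when $D$ is tractable.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $|\phi|\le n$. Since the signature is finite, there is $c>0$ such that at most $\sqrt n$ ground terms have length below $c\log n$. So $\Gamma_\phi$ has $O(n/\log n)$ members. For each $\Delta\subseteq\Gamma_\phi$ and $t\in\Gamma_\phi$ with $\Delta\vdash_D t$, take a deduction of polynomial size. By Lemma~\ref{l:basic}, the conjunction of the rule axioms for all these deductions closes $\Gamma_\phi$. Its size is $2^{O(n/\log n)}$. Now apply Lemma~\ref{l:close}.
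\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:char}]
Suppose that $D$ is finite and polynomially local, and let $U$ be the set provided for $\Gamma_\phi$. Only polynomially many rule instances have all their terms in $U$. The conjunction of their rule axioms closes $\Gamma_\phi$, so Lemma~\ref{l:close} applies.

For the converse, fix $\Gamma$ and $t\in\Gamma$. Since $D$ is tractable, a circuit of size polynomial in $|\Gamma|$ decides whether $\Delta\vdash_D t$, given the characteristic vector of $\Delta\subseteq\Gamma$. Represent its inputs by the atoms $Xu$ for $u\in\Gamma$, and its gates by distinct primitive propositions of polynomial length. Let $C_t$ say that every gate has the correct value and the output is true. Then $C_t\rimp Xt$ has polynomial length, and is a theorem by Lemma~\ref{l:basic}(1). Take a proof of polynomial size, and let $H_t$ be the set of rule instances it uses.

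Suppose that $\Delta\subseteq\Gamma$ and $\Delta\vdash_D t$. Consider a structure with one state, no observations, and the deductive system $H_t\cup\{{}\tr u\mid u\in\Delta\}$. The terms $u\in\Gamma$ for which $Xu$ holds include $\Delta$, so they derive $t$ in $D$. We can therefore interpret the gate propositions so that $C_t$ holds. By Lemma~\ref{l:basic}(2), $Xt$ holds, which means that $\Delta\vdash_{H_t}t$. So we may take $U$ to consist of all subterms occurring in $\Gamma$ and in the sets $H_t$.
\end{proof}

\section{Proofs for Section~\ref{s:xor}}\label{a:xor}

\begin{proof}[Proof of Lemma~\ref{l:xor}]
In every rule except the first, the vector of the conclusion is the sum of the vectors of the displayed premises. This gives one direction.

For the other, write $u\approx v$ if $\has(u\oplus v)$ is derivable from no premises. The fourth rule takes $x\approx y$ and $x\approx z$ to $y\approx z$. Applying it to two copies of $x\oplus0\approx x$ gives reflexivity, and then symmetry and transitivity follow. The fifth rule makes $\approx$ a congruence for $\oplus$. Thus equational reasoning from the four laws can be carried out in $\XOR$. If $[u]=[v]$, then reassociating, sorting, and cancelling summands produces a deduction of $\has(u\oplus v)$ in polynomial time.

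Now let $[u]$ be in the span. Use Gaussian elimination to find messages whose vectors sum to $[u]$, and use the first two rules to derive $\has(v)$ for their sum $v$. If the sum is empty, take $v=0\oplus0$, which is available by reflexivity. Then derive $\has(v\oplus u)$ and apply the third rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:xor}]
The upper bound is Theorem~\ref{t:upper}. For the lower bound, we use the following fact \citep{bollobas}. There is $\delta>0$ such that, for all large even $k$, some $3$-regular graph $(V,E)$ on $k$ vertices has at least $\delta j$ edges leaving each set of $j\le k/2$ vertices.

Fix $v_0\in V$. Choose distinct names $c$ and $c_{e,i}$, for $e\in E$ and $i\in\{0,1\}$, and distinct primitive propositions $p_e$, all of length $O(\log k)$. For $x\in\{0,1\}^E$, let $m_{v,x}$ be the sum of the names $c_{e,x_e}$ over the three edges at $v$, with $c$ added if $v=v_0$. This term depends on only three bits of $x$. Write $p_e^1$ for $p_e$ and $p_e^0$ for $\neg p_e$. Let $A$ be the conjunction of the $8k$ distinct formulas
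\[\Bigl(\bigwedge_{e\ni v}p_e^{x_e}\Bigr)\rimp\Ob(\recv(m_{v,x})),\]
and let $\phi$ be $A\rimp X\has(c)$. Then $|\phi|=O(k\log k)$.

For $S\subseteq V$, the vector $\sum_{v\in S}[m_{v,x}]$ is the sum of the $[c_{e,x_e}]$ over the edges leaving $S$, with $[c]$ added if $v_0\in S$. For $S=V$ it is $[c]$, so $\phi$ is a theorem by X2 and Lemmas~\ref{l:basic} and~\ref{l:xor}. Since the graph is connected, the sum is zero only if $S$ is empty. So for each $x$ the vectors $[m_{v,x}]$ are linearly independent.

Let $H$ be the set of rule instances in a proof of $\phi$, and fix $x$. Consider a structure with deductive system $H$ and one state, whose observations are the $\recv(m_{v,x})$ for $v\in V$, and where $p_e$ has value $x_e$. By Lemma~\ref{l:basic}(2), there is a deduction of $\has(c)$ from these observations in $H$.

For each term $\has(u)$ in this deduction there is a unique $S(u)\subseteq V$ with $[u]=\sum_{v\in S(u)}[m_{v,x}]$. This set is empty, a singleton, or the symmetric difference of two earlier such sets. Also $S(c)=V$. So the first set $S(u)$ with more than $k/3$ elements has at most $2k/3$ elements, and at least $\delta k/3$ edges leave it. The vector $[u]$ determines these edges and the values of $x$ on them. A given term $\has(u)$ can therefore arise in this way for at most a fraction $2^{-\delta k/3}$ of all $x$. Each such term is the conclusion of a rule in $H$, so $H$ has at least $2^{\delta k/3}$ rules. Taking $k=\Theta(n/\log n)$ finishes the proof.
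\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:any}]
Let $F_k$ be the monotone Boolean function with $N=2k^3$ inputs, one for each equation $y_i+y_j+y_l=b$ over $\mathbb F_2$ in $k$ unknowns, that accepts a set of equations if it is unsatisfiable. \citet{gkrs} prove that monotone circuits for $F_k$ have size $2^{k^{\Omega(1)}}$.

Choose distinct names $c,c_1,\dots,c_k$ of length $O(\log k)$. Represent the equation above by the message $c_i\oplus c_j\oplus c_l$, with $c$ added if $b=1$. A set of equations is unsatisfiable exactly when the vectors of its messages span $[c]$. Gaussian elimination gives a circuit of polynomial size for $F_k$, with negations. As in the proof of Theorem~\ref{t:char}, let $C$ describe an accepting computation of this circuit, now with the atoms $\Ob(\recv(m))$ as inputs. Let $\psi_k$ be $C\rimp X\has(c)$. Its length is polynomial in $k$. If $D$ implements exclusive or, then $\psi_k$ is a theorem by X2 and Lemma~\ref{l:basic}(1).

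Let $H$ be the set of rule instances in a proof, and let $h$ be their number. If $F_k$ accepts a set of equations, then Lemma~\ref{l:basic}(2) shows that $H$ derives $\has(c)$ from the corresponding observations. If $F_k$ rejects it, then not even $D$ does. So forward chaining in $H$ computes $F_k$.

Only the $N$ observation terms and the conclusions of the $h$ rules can ever be derived. Discard all rules that have any other premise. One round of forward chaining is then a monotone circuit of size $O(h(h+N))$, and $h$ rounds suffice. Hence $h^2(h+N)\ge2^{k^{\Omega(1)}}$, and the result follows.
\end{proof}

\section{Proofs for Section~\ref{s:sub}}\label{a:sub}

\begin{proof}[Proof of Theorem~\ref{t:xorsub}]
Let $\phi$ be a theorem, and write $\langle u\rangle$ for $X\has(u)$. Let $u_1,\dots,u_k$ be the terms $u$ such that $\has(u)$ or $\ob(\recv(u))$ is in $\Gamma_\phi$. Let $\delta_j$ be a Boolean combination of $\langle u_1\rangle,\dots,\langle u_k\rangle$, of polynomial size, saying that $[u_j]$ is spanned by the $[u_i]$ with $\langle u_i\rangle$ true. By Lemma~\ref{l:xor}, the conjunction of the axioms $X\ob(\recv(u_i))\rimp\langle u_i\rangle$ and the formulas $\delta_j\rimp\langle u_j\rangle$ closes $\Gamma_\phi$. By Lemma~\ref{l:close}, it suffices to give a polynomial proof of each $\delta_j\rimp\langle u_j\rangle$.

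Fix $j$. Let $c_1,\dots,c_d$ be the basis terms occurring in the vectors $[u_i]$, or a single name if there are none. Let $c_{i,l}$ be $c_l$ if it occurs in $[u_i]$, and $0$ otherwise. Gaussian elimination gives ground formulas $\beta_1,\dots,\beta_k$ of polynomial size such that, whenever $\delta_j$ is true, each $\beta_i$ implies $\langle u_i\rangle$ and $\sum_i\beta_i[u_i]=[u_j]$. Let $\gamma_{i,l}$ compute the coefficient of $c_l$ in $\sum_{i'\le i}\beta_{i'}[u_{i'}]$.

Take variables $y_{i,l}$ for $1\le i\le k$, and $z_{i,l}$ for $0<i<k$. Put $z_{0,l}=0$ and $z_{k,l}=c_{j,l}$, and define
\[Y_i=y_{i,1}\oplus\dots\oplus y_{i,d},\qquad Z_{i,l}=z_{i-1,l}\oplus y_{i,l}\oplus z_{i,l}.\]
Treating variables as basis terms, the vectors of all the $Y_i$ and $Z_{i,l}$ sum to $[u_j]$. The construction in Lemma~\ref{l:xor} therefore gives a polynomial proof of
\[\Bigl(\bigwedge_i\langle Y_i\rangle\land\bigwedge_{i,l}\langle Z_{i,l}\rangle\Bigr)\rimp\langle u_j\rangle.\]

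We remove the variables a block at a time. Suppose that $\sigma_1$ and $\sigma_0$ assign ground terms to the same block of variables, and that $\eta$ is a ground formula. Two uses of Sub and a tautological inference replace each conjunct $\xi$ that mentions the block with $(\eta\land\sigma_1(\xi))\lor(\neg\eta\land\sigma_0(\xi))$, and leave the other conjuncts unchanged. Do this for each block $y_{i,1},\dots,y_{i,d}$, with $\eta=\beta_i$ and $\sigma_1(y_{i,l})=c_{i,l}$. Then do it for each variable $z_{i,l}$, with $\eta=\gamma_{i,l}$ and $\sigma_1(z_{i,l})=c_l$. In all cases $\sigma_0$ assigns $0$. Each conjunct is changed at most three times, so the proof remains polynomial.

Under an assignment satisfying $\delta_j$, the values of the $\beta_i$ and $\gamma_{i,l}$ reduce each final conjunct to a single atom $\langle v\rangle$. By construction, either $[v]=0$, or $[v]=[u_i]$ for some $i$ with $\langle u_i\rangle$ true. For the polynomially many terms $v$ involved, prove $\langle v\rangle$ if $[v]=0$, and $\langle u_i\rangle\rimp\langle v\rangle$ if $[v]=[u_i]$. Then $\delta_j\rimp\langle u_j\rangle$ follows tautologically.
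\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rev}]
We first check that $\REV$ is tractable. A deduction of $\pth(v,x)$ from $\Delta$ needs only members of $\Delta$ and terms $\pth(u,x')$, where $u$ is $\op{start}$ or occurs in $\Delta$, and $x'$ is a subterm of $x$. It can be found by forward chaining. For $\rev(x,y)$, run R4 backwards, which is deterministic and takes at most $|y|$ steps, and look for a member of $\Delta$ or an application of R3. Finally, $\op{done}$ is derivable exactly when it is in $\Delta$, or $\Delta$ contains some $\rev(x,y)$ with $x$ a name, or $\Delta\cup\{\pth(\op{start},\nil)\}$ contains some $\pth(u,x)$ with $x$ a name and $\op{end}$ reachable from $u$ along observed edges. A shortest path gives a deduction of polynomial size. Neither $\REV$ nor $\XOR$ uses the conclusions of the other, so their union is also tractable.

For a word $w=w_1\cdots w_k\in\{\op a,\op b\}^k$ and $0\le i\le k$, put
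\[x_i=w_i(\cdots w_1(\nil)\cdots),\qquad y_i=w_{i+1}(\cdots w_k(\nil)\cdots),\]
so that $x_0=y_k=\nil$. Call the ground terms $\rev(x_i,y_i)$ \emph{critical} for $w$. A critical term determines $w$. So if a proof of $\chi_k$ has fewer than $2^k$ distinct atoms, we can fix $w$ such that
\begin{equation}\label{e:miss}
\text{the proof contains no atom $Xt$ with $t$ critical.}
\end{equation}
We define a class of valuations that falsify $\chi_k$ but satisfy every line of this proof.

\emph{The valuations.} Let $O=\{\op{edge}_{w_i}(v_{i-1},v_i)\mid1\le i\le k\}$. Let $B$ consist of the terms $\ob(p)$ for $p\in O$, the terms $\pth(v_i,x_i)$ for $0\le i\le k$, and all ground terms headed by $\has$. A \emph{root} is a variable or $\nil$. If a term is obtained from a root $r$ by applying $\op a$ and $\op b$ zero or more times, we say that it has root $r$.

A \emph{valuation} is a pair $(\rho,\kappa)$. Here $\rho$ is a ground substitution, and $\kappa$ assigns a truth value to every variable and every pair of roots, subject to
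\begin{equation}\label{e:bd}
\kappa(z,\nil)=\text{true}\quad\text{and}\quad\kappa(\nil,z)=\text{false}\quad\text{for every variable $z$.}
\end{equation}
The value of $Xt$ is defined as follows.
\begin{itemize}
\item If $\rho(t)$ is not critical, then $Xt$ is true exactly when $\rho(t)\in B$.
\item If $\rho(t)$ is critical and $t$ is a variable, then $Xt$ has value $\kappa(t)$.
\item Otherwise $t=\rev(s,s')$, where $s$ and $s'$ have roots $r$ and $r'$, and $Xt$ has value $\kappa(r,r')$.
\end{itemize}
Primitive propositions are false, $\Ob(p)$ is true exactly when $p\in O$, and $K\psi$ has the value of $\psi$. Every valuation falsifies $\chi_k$. Note that in the third case, if $Xt$ occurs in the proof, then $(r,r')\ne(\nil,\nil)$. Otherwise $t$ would be ground, hence critical, contrary to~\eqref{e:miss}.

\emph{Axioms.} Tautologies, the S5 axioms, and X1--X3 are true under every valuation. The rule axioms for $\XOR$ and R1 have true conclusions. The rule axioms for R2 are true because the $v_i$ are distinct, so that $B$ is closed under R2. Consider the remaining rule axioms in the proof.
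\begin{itemize}
\item[R3.] If $X\pth(\op{end},s)$ is true, then $\rho(s)=x_k$, so $\rho(\rev(s,\nil))$ is critical. The root of $s$ is then a variable, and $X\rev(s,\nil)$ is true by~\eqref{e:bd}.
\item[R4.] If $X\rev(c(s),s')$ is true, then $\rho$ maps this term to $\rev(x_i,y_i)$ for some $i\ge1$, and maps $\rev(s,c(s'))$ to $\rev(x_{i-1},y_{i-1})$. The two terms have the same pair of roots, so the conclusion is true.
\item[R5.] If $\rho(\rev(\nil,s))$ is critical, then the root of $s$ is a variable, and $X\rev(\nil,s)$ is false by~\eqref{e:bd}. Otherwise it is false because $B$ contains no term headed by $\rev$.
\end{itemize}

\emph{Inference rules.} Modus ponens and necessitation preserve truth under each valuation. Suppose that the proof infers $\sigma(\psi)$ from $\psi$, and that $\psi$ is true under all valuations. Given $(\rho,\kappa)$, define $(\rho',\kappa')$ as follows. Let $\rho'=\rho\circ\sigma$. For a variable $z$, let $\kappa'(z)$ be the value of $X\sigma(z)$ under $(\rho,\kappa)$. For roots $r$ and $r'$, if $\sigma(r)$ and $\sigma(r')$ have roots $q$ and $q'$ with $(q,q')\ne(\nil,\nil)$, let $\kappa'(r,r')=\kappa(q,q')$. In all other cases, let $\kappa'(r,r')$ be true exactly when $r'=\nil$. Both clauses respect~\eqref{e:bd}, so this is a valuation.

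We claim that each atom $Xt$ of $\psi$ has the same value under $(\rho',\kappa')$ as $X\sigma(t)$ has under $(\rho,\kappa)$. This is immediate if $\rho'(t)$ is not critical, or if $t$ is a variable. Otherwise, let $(r,r')$ be the roots in $t$. The roots $(q,q')$ in $\sigma(t)$ are those of $\sigma(r)$ and $\sigma(r')$. They are not both $\nil$, because $X\sigma(t)$ occurs in the proof. So both values equal $\kappa(q,q')$. Hence $\sigma(\psi)$ is true under $(\rho,\kappa)$.

By induction, every line of the proof is true under every valuation. This is a contradiction, since $\chi_k$ is false. The lower bound on $\ssub_D$ follows from $|\chi_k|=O(k\log k)$, and the upper bound follows from Theorem~\ref{t:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:repair}]
(1) One direction is trivial. Suppose that $\Delta\nvdash_D t$, and let $C$ be the set of terms derivable from $\Delta$ in $D$, over the original signature. If $C$ is empty, then $\Delta$ is empty and every rule of $D^=$ has a premise, so $D^=$ derives nothing.

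Otherwise, choose $t_1\in C$. Let $h$ be the map from ground terms to ground terms without $\eq$ that commutes with the original symbols, and sends $\eq(u,v)$ to $t_1$ if $h(u)=h(v)$, and to $t$ if not. The set $h^{-1}(C)$ contains $\Delta$, omits $t$, and is closed under the rules of $D$. It contains $\eq(u,v)$ exactly when $h(u)=h(v)$, so it is also closed under the new rules. Hence $\Delta\nvdash_{D^=}t$.

(2) Again one direction is trivial. A ground theorem $\phi$ of $\AXS(D^=)$ is a theorem of $\AX(D^=)$. If $\phi$ does not contain $\eq$, then by (1) some conjunction of rule axioms of $D$ closes $\Gamma_\phi$ with respect to $D^=$. The derivation given by Lemma~\ref{l:close} does not introduce $\eq$, so it yields a proof in $\AX(D)$.

(3) Let $\Gamma=\Gamma_\phi$. For $t\in\Gamma$, let $\delta_t$ be a Boolean combination of the atoms $Xu$, $u\in\Gamma$, of polynomial size, saying that the set $\Delta=\{u\in\Gamma\mid Xu\text{ is true}\}$ derives $t$ in $D$. By Lemma~\ref{l:close}, it suffices to give a polynomial proof of each $\delta_t\rimp Xt$. We introduce variables for the subterms of a deduction and then eliminate their definitions, as in the simulation of extension by substitution \citep{cr}.

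If $\delta_t$ is true, then $\Delta$ is nonempty or $D$ has a rule without premises. Using the first new rule, we therefore get, for any term $u$, a polynomial proof of
\begin{equation}\label{e:refl}
\delta_t\rimp X\eq(u,u).
\end{equation}

\emph{Describing the deduction.} Given $\Delta$, run the algorithm for $D$, and list the subterms of the deduction it returns as $s_1,\dots,s_N$, with each term after its arguments. Pad the list with copies of a constant, so that $N$ is a fixed polynomial in $|\Gamma|$. If there is no deduction, the list consists of padding alone.

Take variables $z_1,\dots,z_N$. Let $E_j$ be the set of terms $f(z_{i_1},\dots,z_{i_r})$, where $f\ne\eq$ has arity $r\ge0$ and $i_1,\dots,i_r<j$. It has polynomially many members. The \emph{shape} of $s_j$ is the first $e\in E_j$, in some fixed order, that becomes $s_j$ under the substitution $\rho:z_i\mapsto s_i$. Shapes can be computed from $\Delta$ in polynomial time. So there are Boolean combinations $\beta_{j,e}$ of the atoms $Xu$, $u\in\Gamma$, of polynomial size, saying that $s_j$ has shape $e$. Put
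\[A_j=\bigvee_{e\in E_j}\bigl(\beta_{j,e}\land X\eq(z_j,e)\bigr),\qquad \Phi_j=(\delta_t\land A_1\land\dots\land A_j)\rimp Xt.\]

\emph{Proving $\Phi_N$.} Let $H$ consist of the instances of rules of $D$ obtained by replacing their variables with variables among $z_1,\dots,z_N$. Let $U$ consist of the $z_j$ and all subterms occurring in $\Gamma$, in $H$, and in the sets $E_j$. Consider the rule axioms for $H$, the rule axioms for the new rules with their variables replaced by members of $U$, and the formulas~\eqref{e:refl} for $u\in U$. Since $D$ is finite, there are polynomially many. We claim that $\Phi_N$ is a tautological consequence of them.

Take an assignment that satisfies these formulas and the antecedent of $\Phi_N$. It determines $\Delta$, the deduction, and $\rho$. Write $u\equiv v$ if $X\eq(u,v)$ is true. On $U$, this is an equivalence relation that respects the original symbols and preserves the truth of $Xu$. By $A_j$, the variable $z_j$ is equivalent to the shape of $s_j$. We show by induction on $|s_j|$ that
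\begin{equation}\label{e:name}
\text{if $u\in U$ and $\rho(u)=s_j$, then $u\equiv z_j$.}
\end{equation}
If $u=f(u_1,\dots,u_r)$, then the shape of $s_j$ is some $f(z_{i_1},\dots,z_{i_r})$ with $\rho(u_l)=s_{i_l}$ for all $l$. By induction $u_l\equiv z_{i_l}$, so $u$ is equivalent to this shape, and hence to $z_j$. If $u$ is a variable $z_i$, apply the preceding case to the shape of $s_i$, which is equivalent to $z_i$.

We now show, along the deduction, that $Xz_j$ is true whenever $s_j$ is one of its steps. If $s_j\in\Delta$, this follows from~\eqref{e:name} with $u=s_j$. Otherwise $s_j$ is the conclusion of a rule instance. The values of the variables of that rule are subterms of the deduction, so the instance is the image under $\rho$ of some $u_1,\dots,u_r\tr u$ in $H$. By induction and~\eqref{e:name}, all the $Xu_l$ are true. So $Xu$ is true, and so is $Xz_j$. Applying~\eqref{e:name} to the last step, $t$, shows that $Xt$ is true. This proves the claim.

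\emph{Eliminating the variables.} In $\Phi_j$, the variable $z_j$ occurs only in $A_j$. For each $e\in E_j$, use Sub to replace $z_j$ with $e$. The resulting instance of $A_j$ is implied by $\beta_{j,e}\land X\eq(e,e)$. Since $\bigvee_e\beta_{j,e}$ is a tautology, $\Phi_{j-1}$ is a tautological consequence of these instances of $\Phi_j$ and~\eqref{e:refl}. Each of the $N$ steps has polynomial size, and $\Phi_0$ is $\delta_t\rimp Xt$.
\end{proof}

\end{document}
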